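\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Acc}{Acc}

\title{Softmax Attention Outperforms Linear Attention\\ at Every Depth and Precision:\\ A Tight State Bound for Finding One Outlier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear attention saves computation by passing all interactions between tokens through a small state. Deng, Song, Yuan and Zhou constructed datasets, differing in one outlier, that a softmax network classifies and a linear attention network with the same weights does not. Later lower bounds allow all weights, but restrict the depth, the precision, or the complexity of the token-wise maps.

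We prove a tight separation without these restrictions. For $n$ tokens of dimension $d \geq C\log n$, one softmax head decides whether the matrix of attention logits has a single outlier. A linear attention network of any depth, with exact real arithmetic and arbitrary continuous token-wise maps, needs total state dimension $\Theta(nd)$ for this task. Its errors occur near typical inputs: for $d<S\leq nd$, the best accuracy that state $S$ achieves under label-preserving perturbations of any fixed relative size is $1/2+\Theta(S/(nd))$. The results hold for both self-attention and cross-attention. The proof combines Gromov's waist inequality with a resampling lemma for Gaussian vectors.
\end{abstract}

\section{Introduction}

The attention layer of a Transformer \cite{vsp17} compares every query with every key, at a cost quadratic in the sequence length. Linear attention \cite{kvpf20,cld21} and state-space models \cite{gd23} avoid this cost by summarizing the sequence in a state of fixed dimension. We want to know what is lost in the summary.

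For sequences $A_1,A_2\in\R^{n\times d}$ and weights $X,Y\in\R^{d\times d}$, softmax cross-attention is
\begin{align}\label{eq:att}
\mathsf{Att}=D^{-1}\exp(A_1XA_2^\top)A_2Y,\qquad D:=\diag(\exp(A_1XA_2^\top){\bf 1}_n).
\end{align}
Self-attention is the case $A_1=A_2$. The entries of $A_1XA_2^\top$ are the \emph{logits}.

Deng, Song, Yuan and Zhou \cite{dsyz23} showed that a four-layer network $F_{\exp}$ built on Eq.~\eqref{eq:att} detects one unusually large logit, and that it stops doing so when $\exp$ is replaced by the identity. Their theorem assumes $d=\omega(n^{0.02})$, and it gives the linear network the weights and threshold chosen for the softmax network. It is therefore not a bound on expressive power. Indeed, their datasets can be told apart by summing one column of the input.

A bound for all weights has to deal with the fact that one real number can encode a whole sequence. The usual remedies are to limit the number of bits in a state coordinate, or to limit the maps that write and read the state. We ask whether either is needed:
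\begin{center}
\textit{how large must the state of linear attention be to find one outlier,\\ if depth, width, feature maps and precision are all free?}
\end{center}

\subsection{Our Result}

The \emph{state} $S$ of a linear attention network is the number of real coordinates through which its tokens interact, summed over heads and layers (Definition~\ref{def:lin}). We assume only that its token-wise maps are continuous. An input is classified \emph{$\epsilon$-robustly} if the answer stays correct under every perturbation of relative Frobenius norm at most $\epsilon$ that remains in the same dataset and leaves the outlier in its position.

\begin{theorem}[Self-attention and cross-attention, informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Let $d\geq C_0\log n$. For both self-attention and cross-attention there are datasets $\D_0$ (no outlier) and $\D_1$ (exactly one outlier), and a balanced distribution on their union, such that
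\begin{itemize}
\item the four-layer, one-head network $F_{\exp}$ classifies every input in $\D_0\cup\D_1$ correctly;
\item the least state of a linear attention network that does the same is $\Theta(nd)$;
\item every linear attention network with state $S$ has $\epsilon$-robust accuracy at most
\[
\frac12+O\Big(\frac{S}{\epsilon^6\,nd}\Big),
\]
and for $d<S\leq nd$ some network achieves $\frac12+\frac{S}{2nd}$.
\end{itemize}
\end{theorem}

Thus the state must be proportional to the whole input. With state $o(nd)$, perturbations of relative size $o(1)$ reduce the accuracy to $1/2+o(1)$. For $L$ layers of $H$ heads, each with $r$ features and value dimension $d_v$, correct classification requires $LHr(d_v+1)=\Omega(nd)$. Updating such a state densely at every token takes $\Omega(n^2d)$ operations, which is the cost of softmax attention itself.

If several outliers are allowed, a simpler argument also gives the leading constant.

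\begin{theorem}[Leading constant, informal version of Theorem~\ref{thm:sharp}]
Let $d=\omega(\log n)$. There are datasets classified by $F_{\exp}$ on which the least state of a correct linear attention network is $(\frac14+o(1))nd$ for self-attention and $(\frac12+o(1))nd$ for cross-attention.
\end{theorem}

The proof of Theorem~\ref{thm:informal} cannot bound the entropy of the state, which may be infinite. We instead parametrize outlier-free inputs by a Gaussian vector of dimension $\Theta(nd)$. By Gromov's waist inequality, \emph{one} level set of the messages exchanged between keys and queries lies within mean square distance $2S$ of this vector. We then prove that in any set so close to a Gaussian vector, one random token can be resampled almost freely while all other tokens barely move (Lemma~\ref{lem:resample}). Keys from the resampled point and queries from the original point form an input with exactly one outlier, and the network cannot notice it.

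\section{Related Work}

Communication complexity gives lower bounds for recurrent and kernel attention models whose states have finitely many bits \cite{sht23,sht24,aez24,jbkm24,bhbk24}. Opazo \cite{o26} proves exponential feature-rank bounds over the reals for one nonnegative kernel layer with a restricted readout. For arbitrary depth and local computation, that paper passes to finite alphabets, after observing that one exact real suffices for its Boolean task. Kozachinskiy, Opazo and Urrutia \cite{kou26} treat infinite precision through VC dimension, which requires a bound on the complexity of the token-wise maps. Statistical separations in specific data models appear in \cite{dmb25,gbb26}, and conditional running-time bounds in \cite{ay25}.

The closest results that assume only continuity concern a single summary of the input. Wagstaff et al.\ \cite{wfe22} and Syed, Nambiar and Siegel \cite{sns26} use the Borsuk--Ulam theorem to bound the dimension that one pooling step needs for universality. He and Yu \cite{hy26} study continuous summaries of a softmax key--value history, and use invariance of domain to bound their exact dimension. Theorem~\ref{thm:informal} allows any number of rounds in both directions, asks for one bit with a constant margin, and bounds the robust accuracy on random inputs. Our Theorem~\ref{thm:sharp} follows the Borsuk--Ulam approach of \cite{wfe22,sns26}.

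Our task is a geometric relative of unique set disjointness and gap-$\ell_\infty$. The rectangle property and the idea of averaging over the outlier's position come from that literature \cite{r92,bjks04}. The linear dependence on $S$ parallels the bound of Braverman and Moitra \cite{bm13} for messages made of bits. Protocols with smooth or polynomial real messages were studied in \cite{a80,g08}. Waist inequalities have been applied to dimensionality reduction \cite{ldhm18} and to recovery from noisy adaptive measurements \cite{rs26}. To our knowledge, the resampling lemma and its combination with the waist inequality are new.

{\bf Roadmap.} Section~\ref{sec:pre} collects tools and definitions. Section~\ref{sec:property} builds the input distributions and proves the resampling lemma. Section~\ref{sec:binary} analyzes the two kinds of network, and Section~\ref{sec:main} proves the main theorems. Appendix~\ref{sec:app} shows why their assumptions are needed.

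\section{Preliminary}\label{sec:pre}

{\bf Notations.} Logarithms are natural and $[n]:=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $B^k$ for the closed unit ball of $\R^k$, and $\gamma_k$ for the standard Gaussian measure on $\R^k$. For a random vector $v\in\R^k$, $\KL(v)$ is the relative entropy of its law with respect to $\gamma_k$. We write $\KL(v\mid R)$ for the expectation of this quantity over the conditional laws of $v$ given $R$. Let $\phi(z):=\max\{z,0\}$ and $\phi_\tau(z):=\phi(z-\tau)$.

\subsection{Probability Tools}

\begin{lemma}[Gaussian waist inequality \cite{g03}; see {\cite[Theorem 1.1]{k17}}]\label{lem:waist}
Let $1\leq \ell\leq N$ and let $T:\R^N\to\R^\ell$ be continuous. There is $t\in\R^\ell$ such that $\gamma_N(T^{-1}(t)+rB^N)\geq\gamma_\ell(rB^\ell)$ for all $r>0$.
\end{lemma}

\begin{lemma}[Transportation inequality \cite{t96}]\label{lem:t2}
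Every random vector $v\in\R^k$ has a coupling with $w\sim\gamma_k$ such that $\E\|v-w\|^2\leq 2\KL(v)$.
\end{lemma}

When the law of $v$ depends measurably on a parameter, the coupling can be chosen measurably too \cite[Corollary 5.22]{v09}.

\begin{lemma}[Entropy decay \cite{g75}; see {\cite[Theorem 5.2.1]{bgl14}}]\label{lem:ou}
Let $g\sim\gamma_k$ be independent of $v\in\R^k$, and let $\lambda,\sigma>0$ satisfy $\lambda^2+\sigma^2=1$. Then $\KL(\lambda v+\sigma g)\leq\lambda^2\KL(v)$.
\end{lemma}

\begin{lemma}[Standard tail bounds]\label{lem:tails}
Let $t>0$.
\begin{itemize}
\item {\bf Part 1} (Hoeffding). The average of $k$ independent variables in $[-1,1]$ exceeds its mean by $t$ or more with probability at most $e^{-kt^2/2}$.
\item {\bf Part 2.} If $g\sim\gamma_k$, then $\Pr[\|g\|>2\sqrt k]\leq e^{-k/2}$.
\item {\bf Part 3.} If $a,b$ are independent uniform unit vectors in $\R^k$, then $\Pr[|\langle a,b\rangle|>t]\leq 2e^{-kt^2/2}$.
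\end{itemize}
\end{lemma}

\subsection{Definitions of Functions}

For self-attention, the input is $A=A_1=A_2$ and has $n'=n$ rows. For cross-attention, the input $A$ consists of the rows of $A_2$ followed by those of $A_1$, and $n'=2n$. The rows $a_1,\dots,a_{n'}$ of $A$ are the \emph{tokens}. A network $F$ predicts label $1$ if $F(A)>0$ and label $0$ otherwise. It \emph{distinguishes} two datasets if it is correct on every input in them.

\begin{definition}[Softmax network]\label{def:exp}
We use the architecture of \cite{dsyz23},
\[
F_{\exp}(A):=\phi\Big(\sum_{i=1}^n\sum_{l=1}^{m_0}\phi_\tau(\langle\mathsf{Att}_{i,*},y_l\rangle)\Big).
\]
Here $Y=e_1e_1^\top$, $\tau=1/2$, $m_0=\lceil\log_2(1/\delta)\rceil$ for some $\delta\in(0,1)$, and the $y_l$ are independent and uniform in $\{-1,+1\}^d$. The matrix $X$ is specified with the dataset.
\end{definition}

\begin{definition}[Linear attention network]\label{def:lin}
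Let $h_i^0:=a_i$. For $\ell=1,\dots,L$, layer $\ell$ has a state dimension $S_\ell\geq1$ and one of the following forms.
\begin{itemize}
\item A \emph{pooling layer} computes $s=\sum_j\psi_{\ell,j}(h_j^{\ell-1})\in\R^{S_\ell}$ and $h_i^\ell=\chi_{\ell,i}(h_i^{\ell-1},s)$.
\item A \emph{recurrent layer} starts from a fixed $s_0$ and computes $s_i=\psi_{\ell,i}(s_{i-1},h_i^{\ell-1})\in\R^{S_\ell}$ and $h_i^\ell=\chi_{\ell,i}(h_i^{\ell-1},s_i)$. It may instead run from right to left.
\end{itemize}
The hidden vectors have arbitrary finite dimensions. The output is $F_{\lin}(A):=h_{n'}^L\in\R$, and the \emph{state} is $S:=\sum_\ell S_\ell$. The maps may be partial, as long as the network is defined on the datasets.

The network is \emph{continuous} if each map is continuous on its domain. It is a \emph{$p$-bit} network, for $p\geq1$, if the maps are Borel and every coordinate of a partial sum or recurrent state lies in a fixed set of $2^p$ numbers.
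\end{definition}

A kernel head with feature maps $\Phi_Q,\Phi_K$ into $\R^r$ and values $v_j\in\R^{d_v}$ reads the other tokens only through $\sum_j\Phi_K(h_j)v_j^\top$ and $\sum_j\Phi_K(h_j)$. So it is a pooling layer with state $r(d_v+1)$, and its causal version is a recurrent layer. Gated linear attention and state-space layers are also recurrent layers. Parallel heads add their states. MLPs, residual connections, normalization and positional encodings are absorbed in $\psi$ and $\chi$, and a final sum over tokens adds $1$ to $S$. In particular, the linear network of \cite{dsyz23} has state $d^2+d+1$, whatever its weights.

\subsection{Definition of Datasets for Binary Classification}

Let $d_0:=\lfloor d/2\rfloor$. For cross-attention we take $X=I_d$. For self-attention we take $X=\sum_{l=1}^{d_0}e_{d_0+l}e_l^\top$, so that the first $d_0$ coordinates of a token are its key and the next $d_0$ are its query. Let $M:=A_1XA_2^\top$.

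\begin{definition}[Outlier datasets]\label{def:data}
An input is \emph{valid} if all its rows have norm at most $5\sqrt{\log n}$, the first column of $A_2$ is ${\bf 1}_n-e_1$, and $M_{i,1}=3\log n$ for all $i\in[n]$. The logits $M_{i,j}$ with $j\geq2$ are called \emph{ordinary}.
\begin{itemize}
\item $\D_0$ consists of the valid inputs whose ordinary logits all lie in $[\log n,1.4\log n]$.
\item $\D_1$ consists of the valid inputs in which one ordinary logit, the \emph{outlier}, is at least $4\log n$, and the other ordinary logits lie in $[\log n,1.4\log n]$.
\end{itemize}
\end{definition}

The constants $1$, $1.4$ and $4$ are those of the toy model in \cite{dsyz23}. We have added the first key as a reference against which each query compares the others.

\begin{definition}[Robust accuracy]
An \emph{$\epsilon$-neighbor} of $A\in\D_b$ is an input $A'\in\D_b$ with $\|A'-A\|_F\leq\epsilon\|A\|_F$ and, if $b=1$, with its outlier in the same position as that of $A$. We say that $F$ is \emph{$\epsilon$-robust at $A$} if it is correct on all $\epsilon$-neighbors of $A$. Given distributions $\mu_b$ on $\D_b$, let
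\[
\Acc_\epsilon(F):=\frac12\sum_{b\in\{0,1\}}\Pr_{A\sim\mu_b}[F\text{ is $\epsilon$-robust at }A].
\]
\end{definition}

These events are measurable, since their complements are projections of Borel sets. A network that distinguishes $\D_0$ and $\D_1$ has $\Acc_\epsilon=1$ for every $\epsilon$.

\section{Property of Dataset}\label{sec:property}

Until Section~\ref{sec:sharp} we assume $n\geq3$ and $d\geq C_0\log n$, and we set
\[
m:=\lfloor (n-1)/2\rfloor,\qquad k:=\lfloor c_0d\rfloor,\qquad N:=mk.
\]
Here $c_0>0$ is a small absolute constant, and $C_0$ is large in terms of $c_0$. In particular $k\geq c_0d/2$ and $N\geq c_0nd/8$. We write $x\in\R^N$ as $(x_1,\dots,x_m)$ with \emph{blocks} $x_i\in\R^k$.

\subsection{A Gaussian Family of Inputs}

\begin{lemma}\label{lem:frames}
There are matrices $U_1,\dots,U_m\in\R^{(d_0-2)\times(2k+1)}$ with orthonormal columns such that $\|U_i^\top U_j\|\leq0.01$ for all $i\neq j$.
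\end{lemma}
\begin{proof}
Draw the $U_i$ independently and uniformly. The unit sphere of $\R^{2k+1}$ has a $1/4$-net of size at most $9^{2k+1}$, and $\|U_i^\top U_j\|\leq2\max|\langle U_ia,U_jb\rangle|$ with $a,b$ ranging over the net. By Part 3 of Lemma~\ref{lem:tails} with $t=1/200$, the failure probability is at most $m^2\cdot81^{2k+1}\cdot e^{-(d_0-2)/80000}$. This is less than $1$ when $c_0$ is small and $C_0$ is large.
\end{proof}

For $w,w'\in\R^k$, define
\[
\pi(w):=k^{-1/2}(\cos w_1,\sin w_1,\dots,\cos w_k,\sin w_k),\qquad \rho(w,w'):=\|\pi(w)-\pi(w')\|.
\]
Then $\pi(w)$ is a unit vector, $\rho$ satisfies the triangle inequality, and
\begin{align}\label{eq:lip}
\rho(w,w')\leq\|w-w'\|/\sqrt k.
\end{align}

\begin{definition}[The input $A(x,z)$]\label{def:family}
Let $x,z\in\R^N$. We define keys $K_1,\dots,K_n$ and queries $Q_1,\dots,Q_n$ in $\R\times\R\times\R^{d_0-2}$. Let $K_1:=(0,3\sqrt{\log n},0)$, and for $i\in[m]$ let
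\begin{align*}
K_{1+i}&:=\big(1,\ 1.2\sqrt{\log n},\ 3\sqrt{\log n}\cdot U_i(1,\pi(x_i))\big),\\
Q_{m+1+i}&:=\big(0,\ \sqrt{\log n},\ 3\sqrt{\log n}\cdot U_i(1,-\pi(z_i))\big).
\end{align*}
All other keys equal $(1,1.2\sqrt{\log n},0)$, and all other queries equal $(0,\sqrt{\log n},0)$. For cross-attention, the rows of $A_2$ are the keys and the rows of $A_1$ are the queries. For self-attention, row $j$ is $(K_j,Q_j)$. Padding the rows with zeros to length $d$ gives the input $A(x,z)$.
\end{definition}

In both settings $M_{i,j}=\langle Q_i,K_j\rangle$. The first $m+1$ tokens depend only on $x$, and the other tokens depend only on $z$.

\begin{lemma}\label{lem:family}
For all $x,z,x',z'\in\R^N$, the following hold.
\begin{itemize}
\item {\bf Part 1.} If $\rho(x_j,z_j)\leq0.2$ for all $j$, then $A(x,z)\in\D_0$.
\item {\bf Part 2.} If $\rho(x_i,z_i)\geq0.8$ and $\rho(x_j,z_j)\leq0.2$ for all $j\neq i$, then $A(x,z)\in\D_1$, with the outlier in position $(m+1+i,1+i)$.
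\item {\bf Part 3.} $\|A(x',z')-A(x,z)\|_F^2\leq\frac{1}{4N}(\|x'-x\|^2+\|z'-z\|^2)\cdot\|A(x,z)\|_F^2$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Parts 1 and 2.} Each row contains at most one vector of the form $3\sqrt{\log n}\cdot U_i(1,\pm\pi(\cdot))$, whose squared norm is $18\log n$. Hence each row has squared norm at most $1+20.44\log n\leq25\log n$. The other two conditions for validity are immediate. For $j\in[m]$,
\begin{align*}
M_{m+1+j,1+j}=\big(1.2+9(1-\langle\pi(x_j),\pi(z_j)\rangle)\big)\log n=\big(1.2+4.5\rho(x_j,z_j)^2\big)\log n,
\end{align*}
where the first step uses $U_j^\top U_j=I$ and the second uses $\|\pi(\cdot)\|=1$. This lies in $[1.2\log n,1.38\log n]$ if $\rho\leq0.2$, and is at least $4.08\log n$ if $\rho\geq0.8$. By Lemma~\ref{lem:frames}, every other ordinary logit is within $0.18\log n$ of $1.2\log n$.

{\bf Proof of Part 3.} By Eq.~\eqref{eq:lip}, the left side is at most $9k^{-1}(\|x'-x\|^2+\|z'-z\|^2)\log n$. Also $\|A(x,z)\|_F^2\geq2m\cdot18\log n$.
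\end{proof}

\begin{definition}[Input distributions]\label{def:mu}
Let $x\sim\gamma_N$, $w\sim\gamma_k$ and a uniform $I\in[m]$ be independent. Let $x^*$ be $x$ with block $I$ replaced by $w$, and let $E$ be the event $\rho(w,x_I)\geq1$. We define $\mu_0$ as the law of $A(x,x)$, and $\mu_1$ as the law of $A(x^*,x)$ given $E$.
\end{definition}

By Lemma~\ref{lem:family}, $\mu_b$ is supported on $\D_b$. The index $I$ remains uniform given $E$. The event $E$ says that $\langle\pi(w),\pi(x_I)\rangle\leq1/2$, and this inner product is an average of $k$ independent cosines with mean $1/e<0.37$. So Hoeffding's bound gives
\begin{align}\label{eq:E}
\Pr[E]\geq1-e^{-k/120}.
\end{align}

\subsection{Resampling One Block}

The next lemma is the main step. The law of $u$ in it may be singular, so we cannot work with its entropy directly.

\begin{lemma}[Resampling]\label{lem:resample}
Suppose that
\begin{itemize}
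\item $x,u\in\R^N$ are jointly distributed, with $x\sim\gamma_N$ and $\E\|x-u\|^2\leq\Delta$;
\item $\sigma\in(0,1/2]$.
\end{itemize}
Then, on an extension of the probability space, there are a uniform $I\in[m]$, a vector $w\sim\gamma_k$, and a vector $u'$ with the same law as $u$, such that $x,I,w$ are independent and the following hold together with probability at least $1-\frac{3\Delta}{\sigma^6N}-(4m+1)e^{-k/2}$.
\begin{itemize}
\item {\bf Part 1.} $\|u-x\|\leq\sigma\sqrt N$ and $\|u_I-x_I\|\leq\sigma\sqrt k$.
\item {\bf Part 2.} $\|u_j'-u_j\|\leq11\sigma\sqrt k$ for every $j\neq I$.
\item {\bf Part 3.} $\|u_I'-w\|\leq5\sigma\sqrt k$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Smoothing.} Let $\lambda:=\sqrt{1-\sigma^2}$. Take $g,\tilde g\sim\gamma_N$ independent of each other and of $(x,u)$, and put
\[
v:=\lambda u+\sigma g,\qquad \tilde v:=\lambda v+\sigma\tilde g.
\]
The vector $\lambda x+\sigma g$ has law $\gamma_N$. Given $(x,u)$, the vectors $v$ and $\lambda x+\sigma g$ are Gaussian with covariance $\sigma^2I_N$ and means $\lambda u$ and $\lambda x$. Joint convexity of relative entropy therefore gives
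\begin{align}\label{eq:klv}
\KL(v)\leq\frac{\lambda^2\E\|u-x\|^2}{2\sigma^2}\leq\frac{\Delta}{2\sigma^2}.
\end{align}

{\bf One block given all the others.} Define
\[
H^i:=(\tilde v_1,\dots,\tilde v_i,v_{i+1},\dots,v_m),\qquad R^i:=(\tilde v_1,\dots,\tilde v_{i-1},v_{i+1},\dots,v_m),
\]
and $\kappa_i:=\KL(v_i\mid R^i)$. Thus $H^0=v$, and inserting $v_i$ or $\tilde v_i$ into $R^i$ gives $H^{i-1}$ or $H^i$, respectively. For $i\in[m]$,
\begin{align*}
\KL(H^i)&=\KL(R^i)+\KL(\tilde v_i\mid R^i)\\
&\leq\KL(R^i)+\lambda^2\kappa_i\\
&=\KL(H^{i-1})-\sigma^2\kappa_i,
\end{align*}
where the first and last steps are the chain rule. The second step applies Lemma~\ref{lem:ou} conditionally on $R^i$, which is allowed because $\tilde g_i$ is independent of $(v_i,R^i)$. All terms are finite, by Eq.~\eqref{eq:klv} and induction. Summing over $i$ and using $\KL(H^m)\geq0$, we get
\begin{align}\label{eq:kappa}
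\sum_{i=1}^m\kappa_i\leq\frac{\Delta}{2\sigma^4}.
\end{align}

{\bf The coupling.} Let $\Omega:=(x,u,g,\tilde g)$, and draw $I$ uniformly and independently of $\Omega$. Given $\Omega$ and $I=i$, we draw a pair $(\Omega',w)$ from a law that depends only on $i$ and the value $r$ of $R^i$. Primes denote quantities computed from $\Omega'=(x',u',g',\tilde g')$. We require that
\begin{itemize}
\item $\Omega'$ follows the conditional law of $\Omega$ given $R^i=r$;
\item $w\sim\gamma_k$, and $(v_i',w)$ is the coupling of Lemma~\ref{lem:t2} for the conditional law of $v_i$ given $R^i=r$.
\end{itemize}
To achieve this, draw $\Omega'$ first, and then draw $w$ from that coupling conditionally on $v_i'$.

By construction, $\Omega'$ has the law of $\Omega$, and $\Omega$ and $\Omega'$ almost surely give the same value of $R^I$. The law of $w$ given $(\Omega,I)$ is $\gamma_k$, so $x,I,w$ are independent. We also have
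\[
\E\|u_I-x_I\|^2\leq\frac{\Delta}{m},\qquad \E\|v_I'-w\|^2\leq\frac2m\sum_{i=1}^m\kappa_i\leq\frac{\Delta}{\sigma^4m},
\]
where the last step is Eq.~\eqref{eq:kappa}. By Markov's inequality, Part 1 and the bound $\|v_I'-w\|\leq\sigma\sqrt k$ hold except with probability $3\Delta/(\sigma^6N)$. By Part 2 of Lemma~\ref{lem:tails}, the vector $w$ and all $4m$ blocks of $g,\tilde g,g',\tilde g'$ have norm at most $2\sqrt k$, except with probability $(4m+1)e^{-k/2}$. We assume all of these bounds from now on.

{\bf Proof of Part 2.} The two values of $R^I$ agree, so $v_j=v_j'$ for $j>I$ and $\tilde v_j=\tilde v_j'$ for $j<I$. That is,
\begin{align*}
\lambda(u_j-u_j')&=\sigma(g_j'-g_j) &&\text{for } j>I,\\
\lambda^2(u_j-u_j')&=\lambda\sigma(g_j'-g_j)+\sigma(\tilde g_j'-\tilde g_j) &&\text{for } j<I.
\end{align*}
Both right sides have norm at most $8\sigma\sqrt k$. Since $\lambda\geq\lambda^2\geq3/4$, the claim follows.

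{\bf Proof of Part 3.} We have $\lambda(u_I'-w)=(v_I'-w)-\sigma g_I'+(1-\lambda)w$. Since $1-\lambda\leq\sigma^2\leq\sigma/2$, the right side has norm at most $4\sigma\sqrt k$. Finally, $\lambda\geq4/5$.
\end{proof}

\section{Binary Classification}\label{sec:binary}

\subsection{Softmax Attention}

\begin{lemma}\label{lem:softmax}
With probability at least $1-\delta$ over the $y_l$, the following hold simultaneously for all inputs in which the first column of $A_2$ is ${\bf 1}_n-e_1$ and $M_{i,1}=3\log n$ for all $i$.
\begin{itemize}
\item {\bf Part 1.} If all ordinary logits are at most $1.4\log n$, then $F_{\exp}(A)=0$.
\item {\bf Part 2.} If some ordinary logit is at least $4\log n$, then $F_{\exp}(A)\geq1/4$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $W_i:=\sum_{j\geq2}e^{M_{i,j}}$. Then $\mathsf{Att}_{i,*}=\theta_ie_1^\top$ with $\theta_i=W_i/(n^3+W_i)$. With probability $1-2^{-m_0}\geq1-\delta$, some $y_l$ has first coordinate $+1$. We assume this event.

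{\bf Proof of Part 1.} For every $i$ we have $W_i\leq n^{2.4}$, so $\theta_i<1/2$ and every unit outputs $0$.

{\bf Proof of Part 2.} For some $i$ we have $W_i\geq n^4$, so $\theta_i\geq n/(n+1)\geq3/4$. The unit $(i,l)$ then outputs at least $1/4$.
\end{proof}

\subsection{Linear Attention}

We split an input into its \emph{left part} $P$, the first $m+1$ tokens, and its \emph{right part} $Q$, the remaining tokens. The \emph{trace} of a network on $(P,Q)$ lists
\begin{itemize}
\item for each pooling layer, the two partial sums over the left and right tokens;
\item for each recurrent layer, the state that passes from one part to the other.
\end{itemize}
After padding with zeros, the trace is a vector in $\R^{2S}$.

\begin{lemma}[Rectangle property]\label{lem:cut}
If $(P,Q)$ and $(P',Q')$ have the same trace, then $F_{\lin}(P',Q)=F_{\lin}(P,Q)$.
\end{lemma}
\begin{proof}
We show by induction over the layers that, on $(P',Q)$, the left hidden vectors are those on $(P',Q')$ and the right hidden vectors are those on $(P,Q)$. This holds at the input.

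In a pooling layer, the left partial sum on $(P',Q)$ is that on $(P',Q')$, and the right partial sum is that on $(P,Q)$. The traces agree, so all three inputs have the same total sum, and the claim persists.

In a left-to-right recurrent layer, the left tokens compute as on $(P',Q')$. The state they pass on equals the one passed on $(P,Q)$, so the right tokens compute as on $(P,Q)$. The other direction is symmetric. Finally, the output is a hidden vector of a right token.
\end{proof}

\begin{lemma}[One trace near most inputs]\label{lem:fiber}
Let $F_{\lin}$ have state $S$. Put $\bar S:=S$ if it is continuous, and $\bar S:=Sp$ if it is a $p$-bit network. Let $T(x)$ be its trace on $A(x,x)$. Then there are $t\in\R^{2S}$ and random vectors $(x,u)$ such that $x\sim\gamma_N$, $T(u)=t$ almost surely, and $\E\|x-u\|^2\leq3\bar S$.
\end{lemma}
\begin{proof}
Since $A(x,x)\in\D_0$ for every $x$, the map $T$ is defined on all of $\R^N$.

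Suppose that the network is continuous, so that $T$ is continuous. If $2S>N$, take $u=0$ and $t=T(0)$. Otherwise take $t$ from Lemma~\ref{lem:waist}. The set $T^{-1}(t)$ is closed and nonempty. Let $u$ be its nearest point to $x$, with ties broken lexicographically. Then $\Pr[\|x-u\|\leq r]\geq\gamma_{2S}(rB^{2S})$ for all $r>0$, and integrating gives $\E\|x-u\|^2\leq2S$.

For a $p$-bit network, some level set $T^{-1}(t)$ has measure at least $2^{-2Sp}$. Let $u$ follow $\gamma_N$ conditioned on this set. Then $\KL(u)\leq2Sp\log2$, and Lemma~\ref{lem:t2} gives a coupling with $\E\|x-u\|^2\leq3Sp$.
\end{proof}

\begin{lemma}[Storing keys]\label{lem:upper}
For each $t\in[n-1]$ there is a continuous network with two pooling layers and state $td+1$ that outputs $0$ on $\D_0$, and is positive on every input in $\D_1$ whose outlier lies in one of the columns $2,\dots,t+1$.
\end{lemma}
\begin{proof}
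The first layer is an unnormalized linear attention head with one-hot values. Its state is $s=\sum_{j=1}^ta_{j+1}e_j^\top\in\R^{d\times t}$. The token holding row $i$ of $A_1$ computes $(A_1)_{i,*}Xs=(M_{i,2},\dots,M_{i,t+1})$ and then $\sum_{j=2}^{t+1}\phi_{2\log n}(M_{i,j})$. The second layer adds these numbers.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{One Outlier}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
There are absolute constants $C_0,C$ with the following property. Suppose that
\begin{itemize}
\item $n\geq3$, $d\geq C_0\log n$ and $\epsilon\in(0,1]$;
\item $\D_b$ and $\mu_b$ are as in Definitions~\ref{def:data} and~\ref{def:mu}, for either self-attention or cross-attention.
\end{itemize}
Then the following hold.
\begin{itemize}
\item {\bf Part 1.} With probability at least $1-\delta$, $F_{\exp}$ distinguishes $\D_0$ and $\D_1$.
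\item {\bf Part 2.} Every continuous linear attention network with state $S$ satisfies
\[
\Acc_\epsilon(F_{\lin})\leq\frac12+\frac{CS}{\epsilon^6\,nd}.
\]
The same holds for $p$-bit networks, with $Sp$ in place of $S$.
\item {\bf Part 3.} For every integer $S$ with $d<S\leq nd$, some continuous network with state at most $S$ satisfies $\Acc_\epsilon(F_{\lin})\geq\frac12+\frac{S}{2nd}$.
\item {\bf Part 4.} The least state of a continuous network that distinguishes $\D_0$ and $\D_1$ lies in $[nd/(2C),\,nd]$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf Proof of Part 1.} This follows from Lemma~\ref{lem:softmax}.

{\bf Proof of Part 2.} Take $t$ and $(x,u)$ from Lemma~\ref{lem:fiber}. Apply Lemma~\ref{lem:resample} with $\Delta=3\bar S$ and $\sigma=\epsilon/60$ to obtain $I,w,u'$. The triple $(x,I,w)$ is distributed as in Definition~\ref{def:mu}, and we define $x^*$ and $E$ from it. Since $u'$ has the law of $u$, almost surely $T(u')=T(u)=t$. Lemma~\ref{lem:cut}, applied to $(P,Q)=A(u,u)$ and $(P',Q')=A(u',u')$, gives
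\begin{align}\label{eq:same}
F_{\lin}(A(u',u))=F_{\lin}(A(u,u)).
\end{align}

Let $G$ be the event that the three parts of Lemma~\ref{lem:resample} hold, and assume $G\cap E$. Since $\|u-x\|\leq\sigma\sqrt N$, Parts 1 and 3 of Lemma~\ref{lem:family} show that $A(u,u)$ is an $\epsilon$-neighbor of $A(x,x)\in\D_0$.

Next we show that $A(u',u)$ is an $\epsilon$-neighbor of $A(x^*,x)\in\D_1$. By Eq.~\eqref{eq:lip}, $\rho(u_j',u_j)\leq11\sigma\leq0.2$ for all $j\neq I$, and
\[
\rho(u_I',u_I)\geq\rho(w,x_I)-\rho(u_I',w)-\rho(u_I,x_I)\geq1-6\sigma\geq0.8.
\]
So $A(u',u)\in\D_1$, with its outlier in the same position as that of $A(x^*,x)$. Let $u^*$ be $u$ with block $I$ replaced by $w$. Then
\[
\|u'-x^*\|\leq\|u'-u^*\|+\|u^*-x^*\|\leq11\sigma\sqrt N+\|u-x\|\leq12\sigma\sqrt N,
\]
where the second step uses Parts 2 and 3 of Lemma~\ref{lem:resample} and the third uses Part 1. By Part 3 of Lemma~\ref{lem:family}, the relative distance from $A(x^*,x)$ to $A(u',u)$ is at most $\sigma\sqrt{145}/2\leq\epsilon$.

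Let $G_0$ be the event that $F_{\lin}$ is $\epsilon$-robust at $A(x,x)$. Let $G_1$ be the event that $E$ holds and $F_{\lin}$ is $\epsilon$-robust at $A(x^*,x)$. The two neighbors just found have different labels but, by Eq.~\eqref{eq:same}, the same output. Hence $\Pr[G_0\cap G_1\cap G]=0$, and
\begin{align*}
2\Acc_\epsilon(F_{\lin})&=\Pr[G_0]+\Pr[G_1\mid E]\\
&\leq\Pr[G_0]+\Pr[G_1]+\Pr[E^c]\\
&\leq1+\Pr[G^c]+\Pr[E^c]\\
&\leq1+\frac{9\bar S}{\sigma^6N}+2ne^{-k/120},
\end{align*}
where the third step uses $\Pr[G_0\cap G_1]\leq\Pr[G^c]$, and the last uses Lemma~\ref{lem:resample}, Eq.~\eqref{eq:E} and $4m+2\leq2n$. For large $C_0$, the last term is at most $1/(nd)$. Since $N\geq c_0nd/8$ and $\bar S\geq1$, the claim follows.

{\bf Proof of Part 3.} Use Lemma~\ref{lem:upper} with $t=\lfloor(S-1)/d\rfloor\in[n-1]$, and note that $S\leq(t+1)d\leq2td$. The network is $\epsilon$-robust on all of $\D_0$. Under $\mu_1$ it is $\epsilon$-robust whenever $I\leq t$. This has probability $\min\{1,t/m\}\geq S/(nd)$, because $m\leq n/2$.

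{\bf Proof of Part 4.} A network that distinguishes the datasets has $\Acc_1=1$, so Part 2 gives $S\geq nd/(2C)$. Lemma~\ref{lem:upper} with $t=n-1$ gives the upper bound.
\end{proof}

Part 2 holds for every choice of weights. It therefore applies to every draw of a random-feature network and to the output of every training algorithm.

\subsection{Several Outliers: The Leading Constant}\label{sec:sharp}

The constants in Theorem~\ref{thm:main} are large. We now give datasets on which the bounds are explicit and nearly equal. In this subsection let $n\geq3$, $b:=\lceil16\log n\rceil$ and $k:=d-b-3\geq1$. Let $m:=n-1$ for cross-attention. For self-attention, let $n$ be odd and $m:=(n-1)/2$.

Fix unit vectors $\beta_1,\dots,\beta_m\in\R^b$ with $\langle\beta_i,\beta_j\rangle\leq1/2$ for $i\neq j$. They exist because, by Hoeffding's bound, a pair of normalized random sign vectors violates this with probability at most $e^{-b/8}\leq n^{-2}$.

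\begin{definition}[Paired datasets]
Write a token as $a=(f,e,\omega,z,\beta)\in\R^3\times\R^k\times\R^b$, and define $X$ by
\[
a^\top Xa':=\big(3(f+e)e'+2(\omega f'+f\omega'-2\langle z,z'\rangle)+16(\langle\beta,\beta'\rangle-ff')\big)\log n.
\]
Let $o:=(0,1,0,0,0)$ and $\alpha_i(z):=(1,0,\|z\|^2,z,\beta_i)$. Given $x,z\in(B^k)^m$, we form an input $A'(x,z)$.
\begin{itemize}
\item For self-attention, its rows are $o,\alpha_1(x_1),\dots,\alpha_m(x_m),\alpha_1(z_1),\dots,\alpha_m(z_m)$.
\item For cross-attention, $A_2$ has rows $o,\alpha_1(x_1),\dots,\alpha_m(x_m)$ and $A_1$ has rows $o,\alpha_1(z_1),\dots,\alpha_m(z_m)$.
\end{itemize}
This input belongs to $\D_0'$ if $\max_i\|x_i-z_i\|^2\leq0.7$, and to $\D_1'$ if $\max_i\|x_i-z_i\|^2\geq2$.
\end{definition}

\begin{theorem}\label{thm:sharp}
Let $S^*$ be the least state of a continuous linear attention network that distinguishes $\D_0'$ and $\D_1'$. Then the following hold.
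\begin{itemize}
\item {\bf Part 1.} With probability at least $1-\delta$, $F_{\exp}$ distinguishes $\D_0'$ and $\D_1'$.
\item {\bf Part 2.} $S^*\geq mk/2$.
\item {\bf Part 3.} $S^*\leq m(k+3)/2$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf Proof of Part 1.} Every query has logit $3\log n$ with the key $o$, and the query $o$ has logit $0$ with every other key. The logit of $\alpha_i(z)$ and $\alpha_j(z')$ is $(2\|z-z'\|^2+16(\langle\beta_i,\beta_j\rangle-1))\log n$. This is at most $0$ if $i\neq j$, and equals $2\|z-z'\|^2\log n$ if $i=j$. Now apply Lemma~\ref{lem:softmax}.

{\bf Proof of Part 2.} Suppose $2S\leq mk-1$, and let $T(x)$ be the trace on $A'(x,x)$. Radial projection is an odd homeomorphism from the boundary of $(B^k)^m$ onto the sphere of dimension $mk-1$. The Borsuk--Ulam theorem says that every continuous map from this sphere to $\R^{mk-1}$ identifies two antipodal points. So $T(x)=T(-x)$ for some $x$ with $\max_i\|x_i\|=1$. By Lemma~\ref{lem:cut}, the network has the same output on $A'(x,x)\in\D_0'$ and $A'(-x,x)\in\D_1'$.

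{\bf Proof of Part 3.} We let one sum carry information in both directions, as in Winograd's inner-product algorithm \cite{w68}. Pad if needed, and split $x_i=(x_i^1,x_i^2)$ and $z_i=(z_i^1,z_i^2)$ into halves of length $\lceil k/2\rceil$. The first layer pools $x_i^1+z_i^2$ in a separate slot for each $i$. The token holding $x_i$ recovers $z_i^2$ and computes $\|x_i^2-z_i^2\|^2$. The token holding $z_i$ recovers $x_i^1$ and computes $\|x_i^1-z_i^1\|^2$. The second layer adds these two numbers for each $i$, and the last token outputs $\max_i\|x_i-z_i\|^2-1$. The state is $m\lceil k/2\rceil+m$.
\end{proof}

\section{Conclusion}

One softmax head finds a single outlier among the attention logits. A continuous linear attention network does so only with a state proportional to the size of its input, and for each fixed $\epsilon$ its best robust advantage grows linearly with the fraction of the input that it could store. Depth, wider MLPs, other feature maps and exact arithmetic change this trade-off by at most a constant factor.

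We have not optimized the dependence on $\epsilon$. Our perturbations are small in Frobenius norm, so they may move a small fraction of the tokens far. It remains open whether Part 2 of Theorem~\ref{thm:main} holds when every token must move only slightly.

\appendix
\section{More Discussion of the Assumptions}\label{sec:app}

The following lemma explains why we changed the datasets of \cite{dsyz23}, assumed continuity, measured robust accuracy, and required $d=\Omega(\log n)$.

\begin{lemma}
The following hold.
\begin{itemize}
\item {\bf Part 1.} The self-attention and cross-attention datasets of \cite{dsyz23} are distinguished by continuous networks with state $1$.
\item {\bf Part 2.} A discontinuous network with exact arithmetic and state $1$ distinguishes $\D_0$ and $\D_1$.
\item {\bf Part 3.} For every distribution on $\D_0\cup\D_1$ and every $\eta>0$, some continuous network with state $1$ has unperturbed accuracy at least $1-\eta$.
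\item {\bf Part 4.} For every $d$, a continuous network with state at most $101^d+1$ distinguishes $\D_0$ and $\D_1$. This state is $o(n)$ when $d\leq0.2\log n$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} In those datasets, the first column of $A_1$ sums to $a\sqrt{\log n}$ for self-attention and to $a\log n$ for cross-attention. The parameter $a$ is below $0.1$ in one class and at least $0.7$ in the other.

{\bf Proof of Part 2.} The sets $\D_0$ and $\D_1$ are compact and disjoint, so no cell of a sufficiently fine coordinate grid meets both. Number the grid cells of $\R^d$ that a valid token can occupy by $0,\dots,J-1$. Token $j$ contributes $J^j$ times the number of its cell. The sum identifies the cell of the input, and hence its label.

{\bf Proof of Part 3.} Shift the grid so that the cell boundaries have probability zero. Replace the cell number by a continuous function that agrees with it outside a thin neighborhood of the boundaries. If the neighborhood is thin enough, all tokens avoid it with probability at least $1-\eta$. The readout is prescribed on finitely many integers, so it has a continuous extension to $\R$.

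{\bf Proof of Part 4.} Let $\mathcal C$ be a $0.1\sqrt{\log n}$-net of the ball of radius $5\sqrt{\log n}$, with $|\mathcal C|\leq101^d$. For each $c\in\mathcal C$, pool $s_c:=\sum_{j=2}^n\phi(0.2\sqrt{\log n}-\|a_j-c\|)$. A second layer outputs $\sum_{i,c}s_c\,\phi_{3\log n}((A_1)_{i,*}Xc)$. Recall that $\|X\|\leq1$. On $\D_0$, $s_c>0$ implies $(A_1)_{i,*}Xc\leq2.4\log n$ for all $i$, so the output is $0$. On $\D_1$, let $(i,j)$ be the outlier and let $c$ be the net point nearest to $a_j$. Then $s_c>0$ and $(A_1)_{i,*}Xc\geq3.5\log n$, so the output is positive.
\end{proof}

\end{document}
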